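# The Exact Cost of Calibrating a Learned Test

Claude

*Autonomous unpublished manuscript*

## Abstract

When a kernel or classifier is fitted to the sample on which it is tested, the null distribution is usually unknown. Permutation restores validity at level $\alpha$, but it reruns the whole pipeline about $1/\alpha$ times. We determine how much of this computation can be traded for data when the pipeline is a black box. Fix $\gamma\in[0,1)$, let $\alpha\to0$, and allow $\alpha^{-\gamma}\,\mathrm{polylog}(1/\alpha)$ runs. To guarantee the level for every pipeline, and retain the power of every correctly calibrated one, it is necessary and sufficient to multiply the sample size by $2-\gamma$. In particular, any factor above two reduces the number of runs to $\mathrm{polylog}(1/\alpha)$, independently of sample size and dimension, while any factor below two requires a power of $1/\alpha$. The lower bound already holds for selection among finitely many linear statistics. The upper bound rests on a leave-one-out predictor that extracts almost all the evidence in an arbitrary test with polynomially many calls.

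## 1 Introduction

Two-sample tests decide whether two sets of observations come from the same distribution. Their power depends on the features they compare, so these features are now commonly learned, by selecting a kernel [2], training a deep kernel [3] or fitting a classifier [4].

Learning complicates calibration, because a statistic fitted to the labels tends to be large even under the null hypothesis. There are two general remedies. Data splitting costs observations, and it replaces the intended test by a different one. Permutation [5] keeps the intended test, but repeats the fit about $1/\alpha$ times. At the levels used in particle physics or genomics, this means millions of fits.

Kübler, Jitkrittum, Schölkopf and Muandet [1] avoided both costs for statistics selected from a known, jointly normal family. They left open whether this can be done for more general learned tests. We study the question for arbitrary pipelines: *how many observations, and how many refits, does it take to obtain the power of a test learned on the full sample together with a guaranteed level?*

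We determine the trade-off exactly as $\alpha\to0$.

| Runs of the pipeline | Factor in sample size, necessary and sufficient |
|---|---|
| $\mathrm{polylog}(1/\alpha)$ | $2$ |
| $\alpha^{-\gamma}\,\mathrm{polylog}(1/\alpha)$, with $0<\gamma<1$ | $2-\gamma$ |

Thus the cost-free correction of [1] has no black-box analogue: without additional data, $\alpha^{-1+o(1)}$ runs are needed. On the other hand, slightly more than doubling the data gives an exponential saving for every test, with no assumption of normality, stability or smoothness. The results concern what is possible in principle, and our constants are too large for practical use.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and use natural logarithms.

**Two-sample testing.** The observations $Z_i=(X_i,Y_i)\in\mathcal X\times\{\pm1\}$ are i.i.d. with law $D$. The null hypothesis $H_0$ states that $Y$ is a fair sign independent of $X$. If a fair label decides whether $X$ is drawn from $P$ or from $Q$, this is the hypothesis $P=Q$.

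Let $D_0$ be the law obtained from $D$ by replacing the label with an independent fair sign. A test is a measurable map $\varphi:(\mathcal X\times\{\pm1\})^n\to\{0,1\}$, and it *fires* when it equals $1$. Put
$$\mathrm{pow}(\varphi)=D^n(\varphi=1),\qquad \mathrm{size}(\varphi)=D_0^n(\varphi=1).$$
The main example is $\varphi=\mathbf 1\{T>t\}$. Here computing $T$ includes training on all $n$ observations, and $t$ is a proposed threshold that may or may not be correct.

**Black-box procedures.** A *procedure* is a randomized algorithm that sees a sample, calls $\varphi$ on adaptively chosen inputs, and then decides whether to reject. The inputs are arbitrary. The procedure has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every null law and for **every** $\varphi$, however badly $\varphi$ overfits. We want it to retain the power of $\varphi$ whenever $\mathrm{size}(\varphi)\le\alpha$.

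A permutation test with $B$ relabelings reaches level $1/(B+1)$. Requiring it to reject on $k$ disjoint samples gives level $(B+1)^{-k}$. With a polylogarithmic budget, this baseline multiplies the sample size by order $\log(1/\alpha)/\log\log(1/\alpha)$.

**Relative entropy.** We write $\mu(F)$ for the mean of $F$ under $\mu$, and repeatedly use the Donsker–Varadhan inequality
$$\nu(F)\le \mathrm{KL}(\nu\|\mu)+\log\mu(e^F).\tag{1}$$

## 3 Black-box calibration

### 3.1 Trading refits for data

**Theorem 1.** Fix $\gamma\in[0,1)$ and $\varepsilon\in(0,1)$. There are $c,C,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, all $n$ and all $\mathcal X$, some procedure has the following properties.

1. It uses at most $(2-\gamma+\varepsilon)n$ observations and $\alpha^{-\gamma}\log^C(1/\alpha)$ calls.
2. It has level $\alpha^{1+c}$, and hence level $\alpha$.
3. For every $(\varphi,D)$ with $\mathrm{size}(\varphi)\le\alpha$, it rejects with probability at least $\mathrm{pow}(\varphi)-\varepsilon$.

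**Theorem 2.** Fix $\gamma\in[0,1)$, $\varepsilon\in(0,1)$ and $C>0$. There are $C',\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $n\ge C'\log(1/\alpha)$, the following holds on some finite $\mathcal X$. For every level-$\alpha$ procedure with at most $(2-\gamma-\varepsilon)n$ observations and $\alpha^{-\gamma}\log^C(1/\alpha)$ calls, there is a pair $(\varphi,D)$ with
$$\mathrm{size}(\varphi)\le\alpha,\qquad \mathrm{pow}(\varphi)\ge1-\varepsilon,$$
on which the procedure rejects with probability at most $\varepsilon$.

The proofs are in Appendices B and C.1. Theorem 2 uses only tests that select the largest of finitely many standardized linear statistics. This is the kind of selection treated in [1], except that the candidate family is hidden in the black box.

Theorem 1 also applies when the threshold is unknown.

**Corollary 1.** Let $T$ be a real-valued statistic on $n$ observations, and let $1\le K\le\alpha^{-c}$. With $K$ times as many calls, each of the following is possible at level $\alpha$.

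1. Given $K$ candidate thresholds, the same $(2-\gamma+\varepsilon)n$ observations give power within $\varepsilon$ of the best candidate of size at most $\alpha$.
2. Given no candidates, $Kn$ further observations and $K$ further calls give power at least $D^n(T>t^*)-\varepsilon-1/(K+1)$. Here $t^*$ is the exact $(1-\alpha)$-quantile of $T$ under $D_0^n$.

**Remark 1.** Ordinary data splitting with the same learner can lose an unbounded factor, so it does not give Theorem 1. Let $Y$ be fair and $X\mid Y\sim\mathcal N(Y\delta n^{-1/2}\mathbf 1,I_d)$. Let $T=\max_k n^{-1/2}\sum_iY_iX_{ik}$. For $n\ge8\log(2/\alpha)$, the threshold $\delta/2+\sqrt{2\log(2d/\alpha)}$ has size at most $\alpha$, and its power tends to one as $d\to\infty$. Selecting one coordinate and applying its $z$-test to $Cn$ fresh observations has power $\Phi(\delta\sqrt C-\Phi^{-1}(1-\alpha))$, which is close to $\alpha$ for small $\delta$.

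### 3.2 From rejections to predictions

The procedure in Theorem 1 obtains evidence $\gamma\log(1/\alpha)$ by relabeling about $n$ observations. It obtains the rest by betting on the labels of further observations. The difficulty is to compute good bets from a test that fires too rarely under the null to be explored by sampling.

We isolate this as a finite problem. A *list* is a sequence of $n$ signed indices $(j,\sigma)\in[N]\times\{\pm1\}$ with distinct indices. An *instance* consists of a vector $y\in\{\pm1\}^N$ and a $\{0,1\}$-valued function $\varphi$ on lists. A list is *true* if its signs agree with $y$. Let $a$ be the fraction of true lists on which $\varphi$ fires, and $a_0$ the fraction of all lists on which it fires. The instance is *$(\delta,L)$-admissible* if $a\ge\delta$ and $a_0\le e^{-L}$.

**Theorem 3.** Fix $\eta,\delta\in(0,1)$. There are $\theta,C,L_0>0$ such that the following holds whenever $L\ge L_0$ and $(1+\eta)n\le N\le2n$. Some randomized predictor, given $j$, the signs $y_{-j}$ and $N^C$ calls to $\varphi$, outputs $f\in(-1,1)$ such that
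$$\mathbb E\,(1+y_jf)^{-\theta}\le1-\theta(1-\eta)\frac LN\tag{2}$$
on every $(\delta,L)$-admissible instance. The expectation is over a uniform $j$ and the predictor's randomness.

In particular, $\mathbb E\log(1+y_jf)\ge(1-\eta)L/N$. The predictor recovers almost all the evidence $L$ in the test, spread over the $N$ labels.

The proof, in Appendix A, is by contradiction. Suppose that every cheap predictor gains less. We rewrite the sample a small fraction at a time, drawing new signs from the best cheap predictor and tilting them so that $\varphi$ still fires at the end. Each step writes slightly fewer signs than it removes, which keeps the tilt from overfitting to the removed signs. The resulting law has relative entropy well below $L$ with respect to fair signs. Such a law cannot concentrate on an event of probability $O(e^{-L})$.

## 4 Related work

After [1], aggregation [6] and MMD-FUSE [7] made kernel selection possible without splitting, using resampling for calibration. Cheap permutation tests [8] lower the cost of each relabeling for quadratic statistics, but their power guarantees still require $B\ge1/\alpha-1$. We borrow their idea of relabeling whole bins. Sequential Monte Carlo tests [9, 10] save relabelings by stopping early. Tail fitting [11] and multilevel splitting [12] estimate small $p$-values, and concentration inequalities permit few resamples for specific statistics [13]. We know of no earlier exact trade-off between calls and observations for arbitrary tests. Luo and Barber [14] prove black-box limits for a different task, testing the risk of an algorithm.

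Classifier tests are minimax optimal or nearly so for several classical families [15]. Betting on labels is an established route to valid two-sample tests [16], and asymptotically optimal growth rates are known [17]. Theorem 1 instead competes with any given test at its own sample size.

Vadhan [18], Kothari and Livni [19], and Daskalakis and Golowich [20] turn tests or yes/no oracles into learners with polynomial overhead in sample size. With unlimited calls, leave-one-out gain of the kind in Theorem 3 is suggested by Han's inequality [21]. The new point is to attain it with polynomially many calls and only $(1+\eta)n$ observations.

Several tools in our proof come from elsewhere. Combining minimax duality with a hybrid argument follows work on dense models and pseudoentropy [22, 23]. Bounding adaptive bias by relative entropy follows [24]. The reverse-martingale passage from leave-one-out bounds to high-probability bounds is due to Aden-Ali et al. [25].

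## 5 Conclusion

For black-box tests at small levels, observations and the logarithm of the number of refits can be exchanged at an exact linear rate. A factor of two in sample size separates polynomial from polylogarithmic dependence on $1/\alpha$.

Three limitations remain. We count only calls to the pipeline, and do not bound the other computation of the minimax predictor. The exponent $C$ is very large. Finally, when no candidate threshold is available, Corollary 1 gives a constant factor but not the sharp one.

## Broader impact

The results clarify which guarantees are attainable for opaque learned statistics at stringent significance levels. They do not justify reducing the number of permutations in existing tests.

## References

[1] J. M. Kübler, W. Jitkrittum, B. Schölkopf, K. Muandet. Learning kernel tests without data splitting. NeurIPS, 2020.

[2] A. Gretton et al. Optimal kernel choice for large-scale two-sample tests. NeurIPS, 2012.

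[3] F. Liu et al. Learning deep kernels for non-parametric two-sample tests. ICML, 2020.

[4] D. Lopez-Paz, M. Oquab. Revisiting classifier two-sample tests. ICLR, 2017.

[5] M. Dwass. Modified randomization tests for nonparametric hypotheses. Ann. Math. Statist., 1957.

[6] A. Schrab et al. MMD aggregated two-sample test. JMLR, 2023.

[7] F. Biggs, A. Schrab, A. Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. NeurIPS, 2023.

[8] C. Domingo-Enrich, R. Dwivedi, L. Mackey. Cheap permutation testing. arXiv:2502.07672.

[9] J. Besag, P. Clifford. Sequential Monte Carlo p-values. Biometrika, 1991.

[10] L. Fischer, A. Ramdas. Sequential Monte-Carlo testing by betting. arXiv:2401.07365.

[11] T. Knijnenburg et al. Fewer permutations, more accurate P-values. Bioinformatics, 2009.

[12] N. Golikov et al. Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853.

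[13] L. Pellegrina, F. Vandin. Efficient discovery of significant patterns with few-shot resampling. arXiv:2406.11803.

[14] Y. Luo, R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

[15] P. R. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. COLT, 2023.

[16] S. Shekhar, A. Ramdas. Nonparametric two-sample testing by betting. IEEE Trans. Inf. Theory, 2024.

[17] A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062.

[18] S. Vadhan. On learning vs. refutation. COLT, 2017.

[19] P. Kothari, R. Livni. Improper learning by refuting. ITCS, 2018.

[20] C. Daskalakis, N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? COLT, 2024.

[21] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. Information and Control, 1978.

[22] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. FOCS, 2008.

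[23] S. Vadhan, C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC, 2012.

[24] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[25] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

## A Proof of Theorem 3

We first reduce to a random instance and define two ways of rewriting its signs. Lemmas 1 and 2 compare them and imply the theorem. The lemmas are proved afterwards.

**Notation.**

- The relative entropy of a sign with mean $f$ with respect to a fair sign is
$$I(f)=\tfrac{1+f}2\log(1+f)+\tfrac{1-f}2\log(1-f)=\sum_{r\ge1}\frac{f^{2r}}{2r(2r-1)}.$$
The function $I(f)-f^2/2$ is nonnegative and convex.
- We choose a small $\kappa\le\eta/12$, then a small $\tau\le\eta/4$ and a small $\theta$, then large integers $R,h,q$ in this order, and finally $L_0$. All depend only on $\eta$ and $\delta$.
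- We put $b=1-\kappa$, $p=1-3\kappa$, $\lambda=\kappa^2/2$ and $C=9q^2$.
- $K$ denotes constants depending only on $(\kappa,\tau)$, and $K_\kappa$ constants depending only on $\kappa$.

An admissible instance has $e^{-L}\ge a_0\ge\delta2^{-n}$. We may therefore assume $N\ge L$, so $N$ is as large as needed.

### A.1 Reduction to a prior

Restrict outputs to $[-1+\tau,1-\tau]$, and give the predictor the payoff $(1-(1+y_jf)^{-\theta})/\theta$. There are finitely many instances, and the payoff vectors of randomized predictors with $N^C$ calls form a compact convex set. By the minimax theorem, it suffices to achieve mean payoff $(1-\eta)L/N$ under each prior on admissible instances. A predictor can first renumber the indices at random, so we may take the prior to be invariant under permutations of $[N]$.

Consider an algorithm that is given an index $j$, the signs of $s$ other fixed indices, and $B$ calls. Its *view* consists of those signs, its randomness and the answers it receives. Define
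$$g(s,B)=\max\ \mathbb E\,I\big(\mathbb E[y_j\mid\text{view}]\big),$$
where the maximum is over such algorithms. It is attained by a deterministic one. By symmetry, $g$ does not depend on the indices involved. By Jensen's inequality, it is nondecreasing in $s$ and $B$.

Put $\bar g=(1-\eta/2)L/N$. Suppose that $g(N-1,N^C)\ge\bar g$. Output $(1-\tau)f$, where $f$ is the optimal posterior mean. By concavity,
$$\mathbb E\log(1+(1-\tau)y_jf)\ge(1-\tau)\,\mathbb EI(f).$$
The payoff differs from this logarithm by at most $K\theta f^2\le2K\theta I(f)$. For small $\theta$, its mean is therefore at least $(1-\eta/2)\bar g\ge(1-\eta)L/N$, as required.

It remains to derive a contradiction from
$$g(s,B)\le\bar g\qquad\text{for all }s<N,\ B\le N^C.\tag{3}$$

### A.2 Honest and forged rewriting

Let $m=\lfloor N/q\rfloor$ and $\ell=q-h$, where $q\ge h/\kappa$. Draw $m$ disjoint groups of $q$ indices uniformly at random. In each group, draw a uniform ordered *queue* of $\ell$ distinct indices and attach their true signs. A *state* records the groups, the queues, and a set of *written* signed indices, initially empty.

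There are $\ell$ steps, numbered $k=0,\dots,\ell-1$. Each begins by removing the head $z_i$ of every queue $i$. The signed indices that are still queued or already written form the *context*, whose size we call $s_k$. Let $C_i$ be the set of indices of group $i$ outside the context. It contains the index of $z_i$, and $h+1\le|C_i|\le q$. Let $u_i$ be the uniform law on $C_i\times\{\pm1\}$.

Each group now tosses an independent Bernoulli($p$) coin $e_i$, and writes one element of $C_i\times\{\pm1\}$ if $e_i=1$. In an **honest step**, it writes $z_i$. In a **forged step**, it draws the element from a law $\nu_i$ defined below.

After the last step, draw $R$ independent uniform lists from the written signed indices. Let $S=1$ if $\varphi$ fires on at least one of them. Let $S=0$ otherwise, or if fewer than $n$ indices were written. The *reward* of a run of forged steps is
$$LS-\sum_{\text{steps of the run}}\ \sum_i e_i\,\mathrm{KL}(\nu_i\|u_i).$$
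Its absolute value is at most $L+N\log(2q)\le N^2$. Let $V_k(\cdot)$ be the expected reward when steps $k,\dots,\ell-1$ are forged, as a function of the state before step $k$.

Fix a budget $B\ge1$. We define the forged steps by backward recursion in $k$.

1. For each $i$ and $j\in C_i$, run an optimal algorithm for $g(s_k,B)$ on the context, as if its signs were true. Let $f_j$ be the resulting posterior mean, or $0$ if the view has prior probability zero. Put
$$\pi_j(\sigma)=\frac{1+\sigma(1-\tau)f_j}2,\qquad \mu_i(j,\sigma)=\frac{\pi_j(\sigma)}{|C_i|}.$$
2. Treat the groups in the order $i=1,\dots,m$. Let $v_i(c)$ be the mean of $V_{k+1}$ when earlier groups keep the outcomes already drawn, group $i$ writes $c$, and later groups move honestly with fresh coins. Estimate it by the average reward $\hat v_i(c)$ of $N^7$ independent simulations. Put
$$w_i=\frac{e^{\lambda\hat v_i}}{\mu_i(e^{\lambda\hat v_i})},\qquad\nu_i=w_i\mu_i.$$
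Then draw $e_i$ and the outcome of group $i$.

These rules use $y$ only through the signs in the state. Each estimate has standard deviation at most $N^{-3/2}$, so
$$\mathbb E\max_c|\hat v_i(c)-v_i(c)|\le2qN^{-3/2}\le1/N.\tag{4}$$
The number of calls $T_k$ in a run from step $k$ satisfies $T_\ell\le R$ and $T_k\le NB+(2N^8+1)T_{k+1}$. Hence any forged step uses at most $B'=N^{9q}B$ calls.

Let $W_k$ be the mean of $V_k$ at the state reached by $k$ honest steps, averaged also over the prior.

**Lemma 1.** $W_0\le\log(1+R)$ and $W_\ell\ge(1-\eta/8)L$.

**Lemma 2.** Assume (3) and $B'\le N^C$. Then, for every $k<\ell$,
$$W_{k+1}-W_k\le m\Big((1+2\kappa)\bar g+K\,\mathbb E\big[g(s_k+m,B')-g(s_k,B)\big]+\frac2N\Big).$$

*Proof of Theorem 3.* Split the difference of $g$-values in Lemma 2 into an increase in $s$ and an increase in $B$.

The decrements $s_k-s_{k+1}$ are i.i.d. Binomial$(m,3\kappa)$. By Wald's identity, the expected number of $k$ with $s_k\in(x-m,x]$ is at most $2m/(3\kappa m)\le1/\kappa$, for every $x$. Expanding $g(\cdot,B')$ into its nonnegative increments gives
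$$\sum_k\mathbb E\big[g(s_k+m,B')-g(s_k,B')\big]\le\bar g/\kappa.$$

Next consider the budgets $B=N^{9qr}$ for $r=0,\dots,q-1$. The law of $s_k$ does not depend on $B$. The quantities $\sum_k\mathbb E[g(s_k,B')-g(s_k,B)]$ therefore telescope over $r$, with total at most $\ell\bar g$. One of them is at most $\bar g$.

For that budget, and for $q$ large, Lemma 2 gives
$$W_\ell-W_0\le\Big(1+2\kappa+\frac{K(1+1/\kappa)}q\Big)N\bar g+2\le(1+3\kappa)N\bar g+2\le(1-\eta/4)L+2.$$
This contradicts Lemma 1 for large $L$. ∎

### A.3 Proof of Lemma 1

Fix the instance. Compare the fully forged run with the run that draws from $u_i$ in place of $\nu_i$. By the chain rule, their relative entropy is the expected penalty in the reward. In the second run, the written index set is uniform given its size, and its signs are independent and fair. So $S=1$ has probability at most $Ra_0$ in that run. Inequality (1) bounds the expected reward by $\log(1+e^LRa_0)\le\log(1+R)$.

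In the honest run, the written signs are true and the unwritten set is uniform given its size. That size is at most $q+hm+\mathrm{Binomial}(m\ell,3\kappa)$, which is at most $5\kappa N$ with probability tending to one.

Fix a size $u\le5\kappa N$ and let $t=\lfloor\eta/(10\kappa)\rfloor$, so that $tu\le N-n$. Call a set of $u$ indices *good* if $\varphi$ fires on at least a fraction $\delta/(2t)$ of the true lists avoiding it. Draw $t$ independent uniform $u$-sets, and then a uniform true list avoiding all of them. By symmetry the list is marginally uniform. Given any one of the sets, it is uniform among the true lists avoiding that set. Hence
$$\delta\le\mathbb P(\text{good})^t+t\cdot\frac\delta{2t}.$$
Thus $\mathbb P(\text{good})\ge(\delta/2)^{1/t}$, which tends to one as $\kappa\to0$. If the unwritten set is good, then $S=0$ has probability at most $e^{-R\delta/(2t)}$. Taking $\kappa$ small, and then $R$ and $N$ large, gives $\mathbb P(S=1)\ge1-\eta/8$. ∎

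### A.4 Proof of Lemma 2

We need two elementary estimates, which are proved in A.5.

**Lemma 3.** Let $f,f'\in[-1,1]$. Let $\pi$ and $\pi'$ be the laws on $\{\pm1\}$ with means $(1-\tau)f$ and $f'$. For $w:\{\pm1\}\to(0,\infty)$, put
$$\psi(\sigma)=w(\sigma)^b-1-b(\pi(w)-1).$$

(i) For both $\sigma$ and all $t\in[0,1]$, we have $e^{t\psi(\sigma)}-1-t\psi(\sigma)\le K\,\pi(w\log w-w+1)$.

(ii) $\pi'(\psi)\le K_\kappa\tau f^2+K(f'-f)^2$.

Take $k$ honest steps followed by one forged step. Put $A_i=\mathrm{KL}(\nu_i\|\mu_i)$. Let $j_i$ be the index of the head $z_i$, and let $\mathrm{avg}$ denote the average over $j\in C_i$.

**Step 1: changing one group at a time.** Switching group $i$ from honest to forged lowers the conditional mean of $V_{k+1}$ by $p(v_i(z_i)-\nu_i(v_i))$. Therefore
$$W_{k+1}-W_k=p\sum_i\mathbb E\big[v_i(z_i)-\nu_i(v_i)+\mathrm{KL}(\nu_i\|u_i)\big].$$
The definition of $w_i$ gives $\hat v_i(z_i)-\nu_i(\hat v_i)=(\log w_i(z_i)-A_i)/\lambda$. By (1),
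$$\mathrm{KL}(\nu_i\|u_i)\le\Big(1+\frac1\kappa\Big)A_i+\frac1\kappa\log\mu_i\big((\mu_i/u_i)^\kappa\big)\le\Big(1+\frac1\kappa\Big)A_i+(1+\kappa)\,\mathrm{avg}\,I(f_j).$$
The last inequality follows from $\log x\le x-1$ and the binomial series, since $0\le\binom{1+\kappa}{2r}\le\frac{\kappa(1+\kappa)}{2r(2r-1)}$.

The context has true signs, so $\mathbb E\,\mathrm{avg}\,I(f_j)=\mathbb Eg(s_k,B)\le\bar g$. Using (4) and $1+1/\kappa\le\kappa/\lambda$, we obtain
$$W_{k+1}-W_k\le\frac p\lambda\sum_i\mathbb E\big[\log w_i(z_i)-(1-\kappa)A_i\big]+m(1+\kappa)\bar g+\frac{2m}N.\tag{5}$$

**Step 2: bounding the overfit to the heads.** Let $\chi_i:C_i\to\mathbb R$ be determined by the instance, the state after removal of the heads, and $w_i$. We claim that
$$\sum_i\mathbb E\chi_i(j_i)\le p\sum_i\mathbb EA_i+\sum_i\mathbb E\log\mathrm{avg}\,e^{\chi_i(j)}.\tag{6}$$

Condition on the instance and on the state after removal of the heads. The honest process is symmetric within each group, so the $j_i$ are independent and uniform on the $C_i$.

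Consider a reference step that computes each $w_i$ by the same rule, but writes from $\mu_i$. The relative entropy of the forged step with respect to it is $p\sum_i\mathbb EA_i$. Under the reference law, the outcomes and the simulation seeds are independent of the heads. Given these outcomes and seeds, $w_i$ depends only on $j_{i+1},\dots,j_m$. Integrating out $j_1,j_2,\dots$ in this order shows that
$$\prod_i\frac{e^{\chi_i(j_i)}}{\mathrm{avg}\,e^{\chi_i(j)}}$$
has reference mean one. Inequality (1) now gives (6).

**Step 3: passing from the head to the other indices.** Let $\psi_j$ be the function of Lemma 3 for $\pi_j$ and $w_i(j,\cdot)$. Let $\Psi_i$ be the average of $\psi_j(y_j)$ over $C_i$, and $\Psi_i'$ its average over $C_i\setminus\{j_i\}$.

Since $\mu_i(w_i)=1$, we have $\Psi_i=\mathrm{avg}\,w_i(j,y_j)^b-1$. Applying (6) to $\chi_i(j)=b\log w_i(j,y_j)$ gives
$$b\sum_i\mathbb E\log w_i(z_i)\le p\sum_i\mathbb EA_i+\sum_i\mathbb E\Psi_i.$$

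Apply (6) again, now to $\chi_i(j)=t_i\psi_j(y_j)$ with $t_i=h/(|C_i|-1)\le1$. Here $\chi_i(j_i)-\mathrm{avg}\,\chi_i=h(\Psi_i-\Psi_i')$. Lemma 3(i) gives
$$\log\mathrm{avg}\,e^{\chi_i}-\mathrm{avg}\,\chi_i\le K\mu_i(w_i\log w_i-w_i+1)=KA_i.$$
Thus $h\sum_i\mathbb E(\Psi_i-\Psi_i')\le(1+K)\sum_i\mathbb EA_i$.

Choose $h\ge(1+K)/\kappa$. Since $p+\kappa\le b(1-\kappa)$, the two applications together yield
$$\sum_i\mathbb E\big[\log w_i(z_i)-(1-\kappa)A_i\big]\le\frac1b\sum_i\mathbb E\Psi_i'.\tag{7}$$

**Step 4: comparing two predictors.** Condition on the groups, the indices in the initial queues and the coins of the honest steps. These are independent of the instance. The forged step is then a randomized algorithm that reads $s_k+m$ true signs, those of the context and the heads, and makes at most $B'$ calls.

For $j\in C_i\setminus\{j_i\}$, the sign $y_j$ is not among those read. Let $f_j'$ be its posterior mean given the view of this algorithm. The view determines $w_i$, and it contains the view that defines $f_j$. Convexity of $I(f)-f^2/2$ therefore gives
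$$\mathbb E(f_j'-f_j)^2\le2\,\mathbb E\big[I(f_j')-I(f_j)\big]\le2\big[g(s_k+m,B')-g(s_k,B)\big].$$
Also $\mathbb Ef_j^2\le2\bar g$. Applying Lemma 3(ii) conditionally on the view, we get
$$\mathbb E\Psi_i'\le2K_\kappa\tau\bar g+K\,\mathbb E\big[g(s_k+m,B')-g(s_k,B)\big].$$
Choose $\tau$ so that $2K_\kappa\tau/(\lambda b)\le\kappa$. Substituting into (7) and (5) proves the lemma. ∎

### A.5 Proof of Lemma 3

(i) Since $\pi(\sigma)\ge\tau/2$ and $b<1$, the function $\psi$ is bounded above by a constant $K$. Also $|\psi|\le2d$, where $d=\max_\sigma|w(\sigma)-1|$. The left side is therefore at most $K\min(d^2,d)$. On the other hand, $x\log x-x+1\ge\frac13\min((x-1)^2,|x-1|)$, so $\pi(w\log w-w+1)\ge\frac\tau6\min(d^2,d)$.

(ii) Let $\rho=\pi'/\pi\le2/\tau$. Young's inequality gives $\rho w^b\le\kappa\rho^{1/\kappa}+bw$. Hence $\pi'(\psi)\le\pi(G(\rho))$, where
$$G(\rho)=\kappa(\rho^{1/\kappa}-1)-(\rho-1).$$
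Let $\rho_0(\sigma)=(1+\sigma f)/(1+\sigma(1-\tau)f)\in[0,2]$. If $\rho\le3$, then $G(\rho)\le K_\kappa(\rho-1)^2$ by Taylor's theorem. If $\rho>3$, then $G(\rho)\le K\le K(\rho-\rho_0)^2$. In both cases,
$$G(\rho)\le2K_\kappa(\rho_0-1)^2+K(\rho-\rho_0)^2.$$
Finally,
$$\pi\big((\rho_0-1)^2\big)=\frac{\tau^2f^2}{1-(1-\tau)^2f^2}\le\tau f^2,\qquad\pi\big((\rho-\rho_0)^2\big)=\frac{(f'-f)^2}{1-(1-\tau)^2f^2}\le\frac{(f'-f)^2}\tau.\quad∎$$

## B Proof of Theorem 1

We first accumulate evidence with a number of calls polynomial in $n$. We then remove the dependence on $n$.

### B.1 Betting on held-out labels

**Lemma 4.** Fix $\varepsilon\in(0,1)$ and $r\in(0,2]$. There are $C,L_0$ such that, for $L\ge L_0$ and every $n$, some randomized algorithm reads at most $(1+r+\varepsilon)n$ observations, makes at most $n^C$ calls, and outputs $E\ge0$ with the following properties.

(a) Under $H_0$, we have $\mathbb E[E\mid Z_1,\dots,Z_n]=1$ for every $\varphi$.

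(b) If $\mathrm{size}(\varphi)\le e^{-L}$, then $\mathbb P\big(\varphi(Z_1,\dots,Z_n)=1,\ E<e^{rL}\big)\le\varepsilon$.

*Proof.* If $n<L$, output $E=1$. Property (b) holds because $D\le2D_0$, so that $\mathrm{pow}(\varphi)\le2^ne^{-L}\le\varepsilon$.

Otherwise, take a small $\eta$. Use the first $n_0=\lceil(1+\eta)n\rceil$ observations for training. Follow them by $k=\lceil r/(\eta(1-6\eta))\rceil$ batches of $d=\lfloor\eta n\rfloor$ observations each. The total is at most $(1+r+\varepsilon)n$.

Treat each batch separately, appending it to the training sample. For $n_0<N\le n_0+d$, the first $N$ observations of this sequence define an instance. Its signs are the labels, and a list is evaluated by calling $\varphi$ on the pairs $(X_j,\sigma)$. Renumber the indices uniformly at random. Then predict $Y_N$ by Theorem 3, with parameters $\eta$, $\delta=\varepsilon/(4k)$ and $(1-\eta)L$. Put $F_N=1+Y_Nf$, and let $E$ be the product of these factors over all batches.

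Under $H_0$, each predicted label is fair and independent of everything used so far. This proves (a).

For (b), fix a batch. Let $\mathcal S_N$ be the $\sigma$-field of events invariant under permutations of the first $N$ observations. The fractions $a^{(N)}$ and $a_0^{(N)}$ of the $N$-th instance are reverse martingales with respect to $\mathcal S_N$. They satisfy
$$a^{(N)}=\mathbb E[\varphi(Z_1,\dots,Z_n)\mid\mathcal S_N],\qquad\mathbb Ea_0^{(N)}\le e^{-L}.$$
Decomposing according to the largest $N$ with $a^{(N)}<\delta$ gives $\mathbb P(\varphi=1,\ \min_Na^{(N)}<\delta)\le\delta$. The maximal inequality gives $\mathbb P(\max_Na_0^{(N)}>e^{-(1-\eta)L})\le e^{-\eta L}$.

Let $H_N$ be $\mathbb E[F_N^{-\theta}\mid\text{data}]$ if the $N$-th instance is admissible, and $0$ otherwise. It is $\mathcal S_{N-1}$-measurable. Exchangeability and (2) give
$$\mathbb E[H_N\mid\mathcal S_N]\le\exp\big(-\theta(1-\eta)^2L/N\big).$$
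Conditioning successively, we obtain $\mathbb E\prod_NH_N\le e^{-\theta(1-5\eta)\eta L}$ for large $L$. By Markov's inequality, the event that all instances are admissible and $\prod_NF_N<e^{(1-6\eta)\eta L}$ has probability at most $e^{-\theta\eta^2L}$.

A union bound over the batches bounds the probability in (b) by $k(\delta+e^{-\eta L}+e^{-\theta\eta^2L})\le\varepsilon$. ∎

### B.2 The procedure

Put $L=\log(1/\alpha)$, and take $\eta<(1-\gamma)/4$ small in terms of $\varepsilon$. All $o(1)$ terms refer to $\alpha\to0$, uniformly in $n$, $\varphi$ and $D$.

**The basic rule.** Let $\varphi'$ be a test on $n'$ observations, and let $B=\lfloor\alpha^{-\gamma}\rfloor$. Set $E_0=B+1$ if $\varphi'$ fires on the first $n'$ observations and on none of $B$ copies of them with fresh fair labels. Set $E_0=0$ otherwise. Obtain $E$ from Lemma 4 with accuracy $\eta$, with $r=1-\gamma+4\eta$, and with $(1-\eta)L$ in place of $L$. Reject if $E_0E\ge\alpha^{-1-2\eta}$.

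This uses at most $(2-\gamma+5\eta)n'$ observations and $B+1+(n')^C$ calls. Under $H_0$, exchangeability gives $\mathbb EE_0\le1$. So $\mathbb E[E_0E]\le1$, and the rule has level $\alpha^{1+2\eta}$. Since $\gamma+r(1-\eta)\ge1+2\eta$, the condition $\mathrm{size}(\varphi')\le\alpha^{1-\eta}$ implies
$$\mathbb P(\varphi'\text{ fires, but the rule does not reject})\le\eta+B\alpha^{1-\eta}=\eta+o(1).\tag{8}$$

Let $l=\lceil L\rceil$, $M=2l^8$, $m=2l^5$ and $R=l^2$. If $n\le M^2$, the basic rule applied to $\varphi$ proves the theorem. Assume from now on that $n>M^2$.

**Blocks.** Divide the data into blocks of $\lceil(1+\eta)n/M\rceil$ observations. We regard a block as a single labeled observation. Its label is its first label. Its feature consists of all its $X$'s and the products of its labels with the first one. Flipping the block's label then flips all labels inside it, and $H_0$ for the data implies $H_0$ for the blocks.

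Draw $J_1,\dots,J_n$ independently and uniformly from $[M+m]$, once. Define a test $\varphi^\flat$ on $M+m$ blocks by calling $\varphi$ on the sample whose $k$-th entry is the next unused observation of block $J_k$. If a block runs out, set $\varphi^\flat=0$. By Chernoff's bound, this has probability at most $(M+m)e^{-\eta^2M/3}=o(1)$.

On unchanged blocks, $\varphi^\flat$ therefore fires with probability at least $\mathrm{pow}(\varphi)-o(1)$. If exactly half of the blocks are flipped, in a pattern independent of the data and of $J$, then the selected observations receive independent fair flips. In that case $\varphi^\flat$ fires with probability at most $\mathrm{size}(\varphi)$.

**Balancing the flips.** Set aside $R$ disjoint groups $U_1,\dots,U_R$ of $m$ blocks each. Let $U_i^{(j)}$ be $U_i$ with its first $j$ blocks flipped. For a sequence $w$ of $M$ blocks, define
$$\varphi'(w)=\min_{0\le j\le m}\ \max_{i\le R}\ \varphi^\flat(w,U_i^{(j)}).$$
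Now let $w$ be the first $M$ of the remaining blocks. The procedure rejects if the basic rule for $\varphi'$ rejects on the remaining blocks, or if
$$\sum_{i\le R}\big[\varphi^\flat(w,U_i)-\varphi^\flat(w,U_i^{(j)})\big]\ge\eta R\quad\text{for some }j\in[m].\tag{9}$$
Since $Rm=o(M)$, it uses at most $(2-\gamma+\varepsilon)n$ observations. It makes at most $(B+2+M^C)(m+1)R$ calls, which is within the stated budget.

**Level.** Under $H_0$, given $w$ and $J$, the terms of each sum in (9) are independent, symmetric and bounded by one. So (9) has probability at most $me^{-\eta^2R/2}\le\alpha^{1+2\eta}$. The total level is at most $2\alpha^{1+2\eta}\le\alpha^{1+\eta}$.

**Power.** Suppose that $\mathrm{size}(\varphi)\le\alpha$. Flip the blocks of $w$ by fair signs $\sigma_1,\dots,\sigma_M$. Their sum is even, and it lies in $[-m,m]$ except with probability $2e^{-l^2}$. The choice $j=(m+\sum_k\sigma_k)/2$ then flips exactly half of the $M+m$ blocks.

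Thus $\mathrm{size}(\varphi')$, which depends on $J$ and the $U_i$, has mean at most $R\alpha+2e^{-l^2}$. It is at most $\alpha^{1-\eta}$ with probability $1-o(1)$, and then (8) applies.

The fraction of $i$ with $\varphi^\flat(w,U_i)=1$ has mean at least $\mathrm{pow}(\varphi)-o(1)$. It is therefore at least $\eta$ with probability at least $\mathrm{pow}(\varphi)-\eta-o(1)$. On this event, either $\varphi'(w)=1$ or (9) holds. By (8), the power is at least $\mathrm{pow}(\varphi)-2\eta-o(1)$. ∎

## C Other proofs

### C.1 Proof of Theorem 2

The idea is that a procedure with few calls cannot tell one statistic from the maximum of many.

Put $L=\log(1/\alpha)$, and take $\eta<1-\gamma$ small in terms of $\varepsilon$. Let $\mathcal X=\{\pm e_1,\dots,\pm e_d\}\subset\mathbb R^d$. Choose $d$ so large that $2n$ uniform points lie on distinct axes with probability at least $1-\alpha/2$. Set
$$t=\sqrt{2\log(2/\alpha)},\qquad\rho=(1+\eta)t/\sqrt n,$$
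and choose $C'$ so that $\rho^2\le\eta$.

For $g\in\{\pm1\}^d$, let $D_g$ be the law under which $X$ is uniform and $\mathbb E[Y\mid X]=\rho\langle g,X\rangle$. For an input $z=((x_i,y_i))_{i\le n}$, write $v=\sum_iy_ix_i$. For a family $\mathcal G\subset\{\pm1\}^d$, define
$$\varphi_{\mathcal G}(z)=\mathbf 1\Big\{\max_{g\in\mathcal G}\langle g,v\rangle>t\|v\|\Big\}.$$

When the axes are distinct, $\|v\|=\sqrt n$. Under $D_g$, the test $\varphi_{\{g\}}$ therefore has size at most $\alpha$ by Hoeffding's inequality, and power $1-o(1)$ by Chebyshev's inequality. Let $\beta$ be the procedure's rejection probability on $(\varphi_{\{g\}},D_g)$, averaged over a uniform $g$. It suffices to show that $\beta\le\varepsilon$.

Let $B=\alpha^{-\gamma}L^C$ and $K=\lfloor\eta/(\alpha B)\rfloor$, so that $K\ge e^{(1-\gamma-\eta)L}$ for small $\alpha$. Draw independent uniform vectors $g_1,\dots,g_K$ and a uniform index $k^*$. Give the procedure data from $D_{g_{k^*}}$ and the test $\varphi_{\mathcal G}$, where $\mathcal G=\{g_1,\dots,g_K\}$.

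In the run with $\varphi_{\{g_{k^*}\}}$, the inputs are independent of the other $g_k$. Each of those exceeds the threshold on a given input with probability at most $e^{-t^2/2}\le\alpha$. The two runs therefore agree except with probability $BK\alpha\le\eta$. So the procedure rejects in the new experiment with probability at least $\beta-\eta$.

Compare this experiment with the null experiment that has the same random family, uniform $X$ and fair labels. With $N\le(2-\gamma-\varepsilon)n$ observations, the likelihood ratio is
$$\Lambda=\frac1K\sum_k\Lambda_k,\qquad\Lambda_k=\prod_{i\le N}\big(1+\rho Y_i\langle g_k,X_i\rangle\big).$$
Under the alternative, $\log\Lambda_{k^*}$ has variance $O(L)$ and mean
$$NI(\rho)\le(2-\gamma-\varepsilon)(1+\eta)^3\log(2/\alpha).$$
For small $\eta$, it follows that $\Lambda_{k^*}\le e^{(2-\gamma-\varepsilon/2)L}$ with probability $1-o(1)$. When the axes are distinct, every other $\Lambda_k$ has mean one given the data. Hence
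$$\Lambda\le A:=1/\eta+e^{(1-\varepsilon/2+\eta)L}$$
except with probability $\eta+o(1)$.

The procedure has level $\alpha$ for every $\mathcal G$. Its rejection probability under the alternative is therefore at most $\alpha A+\eta+o(1)=\eta+o(1)$. We conclude that $\beta\le2\eta+o(1)\le\varepsilon$. ∎

### C.2 Proof of Corollary 1

For the first statement, run Theorem 1 once per candidate on the same data, and reject if any run rejects. The level is at most $K\alpha^{1+c}\le\alpha$, and the power is at least that of each run.

For the second, evaluate $T$ on $K$ separate samples to obtain $T_1,\dots,T_K$. Apply the same argument to the tests $\mathbf 1\{T\ge T_k\}$. Such a test has size at most $\alpha$ whenever $T_k>t^*$.

Let $T_0$ be a further independent copy. The expected loss of power against $\mathbf 1\{T>t^*\}$ is at most the probability that $T_0$ is the unique smallest value above $t^*$ among $T_0,\dots,T_K$. By exchangeability, this is at most $1/(K+1)$. ∎
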